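\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title{Optimal Dimension-Free Rates of Deterministic Distributed Proximal Algorithms for Saddle-Point Problems with Arbitrary Dual Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast proximal primal-dual algorithms can solve multi-agent convex-concave problems when smoothness is assumed in the dual variable only. The feasible sets lie in unit balls. For dual variables of norm at most two, the local functions are $G$-Lipschitz and their $j$-th dual derivatives are bounded by $M_j$, where $M_1=G$ and $M_2,M_3,\ldots\in[0,\infty]$ are arbitrary. Nothing is assumed about mixed derivatives. Let $\Gamma_k=\min_{j\ge1}\max\{j,(M_j\sqrt k/G)^{1/j}\}$. An algorithm that does not know $M_2,M_3,\ldots$ is shown to reach a duality gap $O(G\Gamma_k/k)$ in $k$ iterations over time-varying, doubly stochastic, uniformly jointly connected digraphs. For every fixed sequence $(M_j)$, this order is optimal, in the worst case over dimensions, among deterministic algorithms that access the primal variable and its feasible set through proximal steps and projections. The lower bound permits arbitrary computations in the dual variable and holds even for estimating the optimal value. In this model, the rate $O(1/k)$ of the proximal point algorithm is therefore attainable if and only if the bounds force the functions to be polynomials in the dual variable. The optimal rate is $k^{-1+1/(2p)}$ with a bounded $p$-th dual derivative, and $(\log k)/k$ under analytic bounds.
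\end{abstract}

\section{Introduction}\label{s1}

Many problems in multi-agent optimization are solved as saddle-point problems. The standard example is the minimization of $\sum_i f_i(x)$ under coupled constraints $\sum_i g_i(x)\le0$. For this problem, Li, Feng and Xie \cite{LFX} proposed the distributed proximal primal-dual (DPPD) algorithm. Each agent takes a proximal step in the primal variable with the dual variable frozen, and then does the reverse. They proved that a running estimate of the optimal value has error $O(1/\sqrt k)$, the same order as for subgradient methods \cite{NO,MC}. They also observed that the algorithm extends to general convex-concave functions, and they asked whether the rate can be raised to the $O(1/k)$ of the centralized proximal point algorithm.

The known $O(1/k)$ results for such alternating schemes control the interaction of the two variables directly. The coupling is bilinear in \cite{CP}. In \cite{HA,BCS} it is nonlinear, but the dual gradient is Lipschitz in the \emph{primal} variable as well as in the dual one. Over time-varying networks, $O(1/k)$ rates are known for nonsmooth minimization \cite{KBGF} and for strongly convex problems with coupled constraints \cite{KA}.

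The classical lower bound of order $1/\sqrt k$ \cite{NY} does not settle the question, since its hard instances are solved by one long proximal step. Lower bounds for saddle-point problems have been proved for bilinear or jointly smooth couplings, with gradient or proximal oracles \cite{OX,ZHZ}, with two communicating players \cite{LRS}, and with higher-order oracles \cite{Li26}. H\"older smoothness with a bilinear coupling is treated in \cite{NG}.

A Lagrangian is special because it is affine in the dual variable. This paper asks how much of that structure the rate $O(1/k)$ needs, and what the best rate is without it. We consider Lipschitz convex-concave functions with an arbitrary sequence of bounds on their dual derivatives (Assumption~\ref{a2}). The contributions are as follows.

\begin{enumerate}
\item A distributed proximal algorithm is given whose duality gap is $O(G\Gamma_k/k)$ at every iteration $k$, with $\Gamma_k$ defined in (\ref{Gamma}). It runs on the networks of \cite{LFX} with a fixed number of exchanges per iteration. It needs $G$ and the network parameters, but no smoothness constants.
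\item For every fixed sequence of bounds, a lower bound of the same order is proved. It covers all deterministic algorithms in the model of Section~\ref{s2.3}, where the primal feasible set is accessed by proximal steps and projections. The dimension of the hard instances grows polynomially with $k$.
\item In that model, a dimension-free rate $O(1/k)$ is possible exactly when the functions are forced to be polynomials in the dual variable. For degree $q\le k^{1/6}$, the optimal rate is $q/k$. Even a uniform positive bound on all dual derivatives does not give $O(1/k)$.
\end{enumerate}

Section~\ref{s2} states the problem and the model of computation. Section~\ref{s3} contains the main results, Section~\ref{s4} evaluates them on examples, and Section~\ref{s5} concludes. The longer proofs are in the Appendix.

{\em Notations:} $[N]=\{1,\ldots,N\}$, $\|\cdot\|$ is the Euclidean norm, $\B^n(r)$ is the closed ball of radius $r$ about $0$ in $\R^n$, and $P_X$ is the projection onto $X$. The $j$-th derivative $D^j$ is measured in the operator norm of multilinear forms. By a theorem of Banach \cite{Ban}, this norm equals $\sup_{\|v\|=1}|D^jf[v,\ldots,v]|$. For a sequence, $\Delta z_t=z_t-z_{t-1}$. The letters $c,C,C_0,C_1,\ldots$ denote positive absolute constants, and $C$ may change from line to line.

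\section{Preliminaries and Problem Statement}\label{s2}

\subsection{A Polynomial Inequality}\label{s2.1}

Both bounds use the following consequence of V. A. Markov's coefficient inequality \cite{Nat}. The case $l=1$ is Bernstein's inequality at the midpoint.

\begin{lemma}\label{l1}
If a real polynomial $g$ of degree at most $d$ satisfies $|g|\le B$ on $[-\tau,\tau]$, then $|g^{(l)}(0)|\le B(d/\tau)^l$ for all $l\ge1$.
\end{lemma}

\subsection{Problem Statement}\label{s2.2}

A network of $N$ agents is to solve
\begin{align}
\Xi^*=\min_{x\in X}\max_{y\in Y}\ \Xi(x,y),\qquad \Xi=\frac1N\sum_{i=1}^N\Xi_i, \label{prob}
\end{align}
where $\Xi_i$ is private to agent $i$. The duality gap of a pair $(x,y)\in X\times Y$ is
\begin{align}
\Gap(x,y)=\max_{y'\in Y}\Xi(x,y')-\min_{x'\in X}\Xi(x',y)\ \ge\ |\Xi(x,y)-\Xi^*|. \label{gap}
\end{align}
An infeasible pair has gap $+\infty$. In the $l$-th exchange, the agents' messages are mixed by a nonnegative matrix $A_l$ whose positive entries correspond to the current directed links.

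\begin{assumption}[Network]\label{a1}
Each $A_l$ is doubly stochastic with positive diagonal, and its positive entries are at least $a>0$. The union of any $Q$ consecutive graphs is strongly connected.
\end{assumption}

By \cite{NOOT}, $Q$ consecutive exchanges multiply the squared distance of a vector from its average by at most $1-a/(2N^2)$. Hence any product $W$ of $R=Q\lceil 8N^2/a\rceil$ consecutive matrices satisfies
\begin{align}
\|W-\mathbf 1\mathbf 1^\top/N\|\le e^{-2}<1/7. \label{mix}
\end{align}

Fix $G>0$ and $M_2,M_3,\ldots\in[0,\infty]$, and put $M_1=G$.

\begin{assumption}[Convexity and Dual Smoothness]\label{a2}~
\begin{enumerate}
\item $X\subset\B^n(1)$ and $Y\subset\B^m(1)$ are closed convex sets containing $0$.
\item Each $\Xi_i:X\times\B^m(2)\to\R$ is convex in $x$, concave in $y$, and $G$-Lipschitz in each variable.
\item For each $j\ge2$ with $M_j<\infty$ and each $x\in X$, the derivative $D_y^{j-1}\Xi_i(x,\cdot)$ exists and is $M_j$-Lipschitz on $\B^m(2)$.
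\end{enumerate}
\end{assumption}

The first item is a normalization of compact convex sets. The functions may be nonsmooth in $x$, and no mixed derivative is constrained. The condition $M_j=0$ says that $\Xi_i(x,\cdot)$ is a polynomial of degree less than $j$. All rates will be expressed through
\begin{align}
\Gamma_k=\min_{j\ge1}\ \max\Big\{j,\ \big(M_j\sqrt k/G\big)^{1/j}\Big\}. \label{Gamma}
\end{align}
This quantity is nondecreasing in $k$, and the term $j=1$ shows that $1\le\Gamma_k\le\sqrt k$.

\subsection{Model of Computation}\label{s2.3}

An algorithm knows $Y$, the dimensions and the numbers $M_j$. It learns about $X$ and the $\Xi_i$ through two kinds of queries.
\begin{enumerate}
\item A {\em primal query} $(i,\hat x,y,\alpha)$, with any $\hat x\in\R^n$, $y\in\B^m(2)$ and $\alpha>0$, returns
\begin{align*}
\mathop{\arg\min}_{x\in X}\Big(\Xi_i(x,y)+\frac1{2\alpha}\|x-\hat x\|^2\Big).
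\end{align*}
\item A {\em dual query} $(i,\hat x)$, with any $\hat x\in\R^n$, returns $x=P_X(\hat x)$ and the entire function $\Xi_i(x,\cdot)$.
\end{enumerate}
A {\em round} consists of at most $\nu$ queries, where $\nu\ge N$ is arbitrary. The queries of a round, and the final output, are arbitrary deterministic functions of all earlier answers.

A dual query supplies values, dual proximal steps, exact dual maximizers and dual derivatives of every order. All answers are pooled, so a lower bound in this model holds on every network. The model contains DPPD, and also the running estimate of $\Xi^*$ used in \cite{LFX}.

\section{Main Results}\label{s3}

\subsection{Distributed Algorithm and Convergence Analysis}\label{s3.1}

The first step is to show that dual smoothness controls the coupling, up to an additive error.

\begin{lemma}\label{l2}
Let Assumption~\ref{a2} hold, and let $d,d'$ be supergradients of $\Xi_i$ in $y$ at $z,z'\in X\times Y$. Then, for every $k\ge1$,
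\begin{align*}
\|d-d'\|\le12G\Gamma_k\big(\|z-z'\|+1/\sqrt k\big).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

In Algorithm 1, agent $i$ keeps an iterate $z_{i,t}=(x_{i,t},y_{i,t})$, a consensus multiplier $\mu_{i,t}=(\mu^x_{i,t},\mu^y_{i,t})$ and a tracking variable $\zeta_{i,t}$, all in $\R^{n+m}$. The vector $d_{i,t}$ is a supergradient of $\Xi_i(x_{i,t},\cdot)$ at $y_{i,t}$.

\begin{algorithm}
\caption{Adaptive Extrapolated Proximal Primal-Dual Algorithm}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $z_{i,0}=\mu_{i,0}=\zeta_{i,0}=0$ and $d_{i,-1}=d_{i,0}$.
\STATE \textbf{Iterations:} For $t\ge0$, each agent $i$ computes
\begin{align}
\beta_{i,t}&=\Big(4G^2+\sum\nolimits_{l=1}^t\|\Delta d_{i,l}\|^2\Big)^{1/2},\nonumber\\
y_{i,t+1}&=P_Y\big[y_{i,t}+\beta_{i,t}^{-1}(2d_{i,t}-d_{i,t-1}-\mu^y_{i,t})\big],\label{ystep}\\
x_{i,t+1}&=\mathop{\arg\min}_{x\in X}\Big(\Xi_i(x,y_{i,t+1})+\langle\mu^x_{i,t},x\rangle+\frac{\beta_{i,t}}2\|x-x_{i,t}\|^2\Big),\label{xstep}\\
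\hat\zeta_{i,t+1}&=\zeta_{i,t}+2z_{i,t+1}-z_{i,t}.\nonumber
\end{align}
The agents pass the vectors $\hat\zeta_{i,t+1}$ through $R$ exchanges, call the results $\zeta_{i,t+1}$, and set
\begin{align*}
\mu_{i,t+1}=\mu_{i,t}+G(\hat\zeta_{i,t+1}-\zeta_{i,t+1}).
\end{align*}
\end{algorithmic}
\end{algorithm}

Let $\tilde z_{i,k}=\frac1k\sum_{t=1}^kz_{i,t}$ be the running average of agent $i$, and let $\bar z_k=\frac1N\sum_i\tilde z_{i,k}$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm 1 satisfies, for every $k\ge1$,
\begin{align*}
\Gap(\bar z_k)\le\frac{1000\,G\,\Gamma_k}{k},\qquad
\Big(\frac1N\sum_{i=1}^N\|\tilde z_{i,k}-\bar z_k\|^2\Big)^{1/2}\le\frac{64\sqrt{\Gamma_k}}{k}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The closest earlier algorithm is that of \cite{BCS}, which builds on \cite{CP,HA} and has the local updates (\ref{ystep})--(\ref{xstep}) without the consensus terms. Its analysis assumes a Lipschitz bound on the dual gradient in both variables. Lemma~\ref{l2}, an interpolation inequality of Landau--Kolmogorov type, replaces that assumption. Lipschitz bounds with an additive error appear in \cite{JNT}, and the stepsize rule follows \cite{RS,BL}. The multiplier update uses dynamic average consensus \cite{ZM} and is related to the error feedback in \cite{KBGF}.
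\end{remark}

\subsection{Lower Bound and the Optimal Rate}\label{s3.2}

Put $s=3$ if $M_j<\infty$ for some $j\ge3$. Otherwise, put $s=2$ if $M_2<\infty$, and $s=1$ if $M_2=\infty$. In each case, (\ref{Gamma}) gives
\begin{align}
\Gamma_k=O\big(k^{1/(2s)}\big)\quad\text{as }k\to\infty,\text{ for a fixed sequence }(M_j). \label{growth}
\end{align}

\begin{theorem}\label{t2}
For all $k$ and $\nu$, there are dimensions $n,m$, polynomial in $k$ and $\nu$, with the following property. Let $Y=\B^m(1)$, and let a deterministic algorithm in the model of Section~\ref{s2.3} output a number $\hat\Xi$ after $k$ rounds. Then there are a polytope $X$ and functions $\Xi_1=\cdots=\Xi_N$ satisfying Assumption~\ref{a2} for which
\begin{align}
|\hat\Xi-\Xi^*|\ \ge\ \frac{c\,G}{k}\min\big\{\Gamma_k,\ k^{1/(2s)}\big\}. \label{lower}
\end{align}
If the algorithm outputs a pair $(x,y)$ instead, the same bound holds for its duality gap.
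\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Let $\mathcal E_k$ be the infimum, over algorithms with $k$ rounds in this model, of the worst-case error over all dimensions and all problems satisfying Assumption~\ref{a2}. The error may be taken to be either $|\hat\Xi-\Xi^*|$ or the duality gap.

\begin{corollary}\label{c1}
For every fixed sequence $(M_j)$, one has $\mathcal E_k=\Theta(G\Gamma_k/k)$ as $k\to\infty$. In particular, $\mathcal E_k=O(1/k)$ if and only if $M_j=0$ for some $j$.
\end{corollary}
\begin{proof}
An iteration of Algorithm 1 takes two rounds, and one more round evaluates $\Xi$ at its output. The upper bound thus follows from Theorem~\ref{t1}, (\ref{gap}) and the monotonicity of $\Gamma_k$. The lower bound follows from (\ref{growth}) and (\ref{lower}). If $M_j=0$, then $\Gamma_k\le j$ for all $k$. If all $M_j$ are positive, then for each $J$ the terms $j\le J$ in (\ref{Gamma}) tend to infinity and the other terms exceed $J$. Hence $\Gamma_k\to\infty$.
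\end{proof}

\begin{remark}
The proof of Theorem~\ref{t2} uses the resisting oracle of \cite{NY} and its minimum of hidden coordinates. Hidden chains were used against proximal oracles for finite sums in \cite{WS}. The main new ingredient is a chain of concave polynomials of degree $O(q)$. Each has slope of order $q$ in its own hidden coordinate, yet the weighted sum of their squared successive differences is bounded, independently of $q$, on the whole dual ball.
\end{remark}

\section{Examples}\label{s4}

Table~\ref{tab} evaluates (\ref{Gamma}) for standard classes, with $G=1$. Bounds $M_j$, $j\ge2$, that are not listed are infinite.

\begin{table}[h]
\centering
\caption{Optimal dimension-free rates in the model of Section~\ref{s2.3}}\label{tab}
\begin{tabular}{lll}
\hline
Dependence on $y$ & Bounds & Order of $\mathcal E_k$\\
\hline
Affine & $M_2=0$ & $1/k$\\
Polynomial of degree $1\le q\le k^{1/6}$ & $M_{q+1}=0$ & $q/k$\\
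All derivatives uniformly bounded & $M_j=1$ & $\log k/(k\log\log k)$\\
Analytic & $M_j=j!$ & $(\log k)/k$\\
Gevrey of order $\kappa>1$ & $M_j=(j!)^\kappa$ & $(\log k)^\kappa/k$\\
Bounded $p$-th derivative, $p\ge1$ & $M_p=1$ & $k^{-1+1/(2p)}$\\
\hline
\end{tabular}
\end{table}

In the second row the constants are independent of $q$, because those in Theorems \ref{t1} and \ref{t2} are absolute. The third row comes from balancing $j$ with $k^{1/(2j)}$. The next two come from minimizing $j^\kappa k^{1/(2j)}$ for $\kappa\ge1$, which gives $j$ of order $\log k$.

The local Lagrangians $f_i(x)+y^\top g_i(x)$ of \cite{LFX} belong to the first row after normalization, so the acceleration asked for there is possible for coupled constraints. For the general saddle-point problems of \cite[Remark 4]{LFX}, the last row with $p=1$ shows that $1/\sqrt k$ cannot be improved in this model.

\section{Conclusion}\label{s5}

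The optimal dimension-free rate of deterministic algorithms in the model of Section~\ref{s2.3} has been determined for every sequence of bounds on the dual derivatives. One distributed algorithm attains all of these rates, and the rate is $O(1/k)$ only for polynomial dependence on the dual variable. The lower bound does not cover randomized algorithms, or algorithms that are given an explicit description of $X$. Whether it extends to them is left open, as is the optimal rate for polynomials whose degree grows faster than $k^{1/6}$.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{l2}}

Take $G=1$, write $\Gamma=\Gamma_k$, and let $j$ attain the minimum in (\ref{Gamma}). If $j=1$, then $\Gamma=\sqrt k$, and the claim follows from $\|d\|,\|d'\|\le1$.

Let $j\ge2$, so that $\Xi_i$ is differentiable in $y$. Put $\tau=j/(e\Gamma)\le1$. Since $M_j\le\Gamma^j/\sqrt k$ and $j!\ge(j/e)^j$,
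\begin{align}
\frac{M_j\tau^j}{j!}\le\frac1{\sqrt k},\qquad \frac{M_j\tau^{j-1}}{(j-1)!}\le\frac{e\Gamma}{\sqrt k}\le e. \label{rem}
\end{align}
Fix $y\in Y$ and a unit vector $v$. The function $t\mapsto\Xi_i(x,y+tv)-\Xi_i(x',y+tv)$ is bounded in absolute value by $\|x-x'\|$ on $[-\tau,\tau]$. By (\ref{rem}), its Taylor polynomial of degree $j-1$ at $0$ is bounded there by $\|x-x'\|+2/\sqrt k$. Lemma~\ref{l1} gives
\begin{align}
\|\nabla_y\Xi_i(x,y)-\nabla_y\Xi_i(x',y)\|\le e\Gamma\big(\|x-x'\|+2/\sqrt k\big). \label{cross}
\end{align}

Next, $\nabla_y\Xi_i(x,\cdot)$ is $11\Gamma$-Lipschitz on $Y$. For $j=2$ this holds because $M_2\le\Gamma^2/\sqrt k\le\Gamma$. For $j\ge3$, the function $g(t)=\frac{d}{dt}\Xi_i(x,y+tv)$ satisfies $|g|\le1$. By (\ref{rem}), its Taylor polynomial of degree $j-2$ is bounded by $1+e$ on $[-\tau,\tau]$. Lemma~\ref{l1} gives $|g'(0)|\le e(1+e)\Gamma\le11\Gamma$, which bounds the Hessian at $y$. Combining this with (\ref{cross}) and $e^2+11^2\le12^2$ proves the lemma.

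\subsection{Proof of Theorem \ref{t1}}

Fix $k$ and $z=(x,y)\in X\times Y$, and put $B=12G\Gamma_k$.

{\em Step 1: One agent.} Drop the index $i$ from the iterates. Concavity gives
\begin{align*}
\Xi_i(x_{t+1},y)-\Xi_i(x_{t+1},y_{t+1})\le\langle d_{t+1},y-y_{t+1}\rangle.
\end{align*}
Adding the optimality inequalities of (\ref{ystep}) and (\ref{xstep}) yields
\begin{align*}
\Xi_i(x_{t+1},y)-\Xi_i(x,y_{t+1})+\langle\mu_t,z_{t+1}-z\rangle
&\le\langle\Delta d_{t+1}-\Delta d_t,\,y-y_{t+1}\rangle\\
&\quad+\frac{\beta_t}2\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|\Delta z_{t+1}\|^2\big).
\end{align*}
Sum over $t=0,\ldots,k-1$. Since $\Delta d_0=0$, the inner products on the right add up to
\begin{align*}
\langle\Delta d_k,y-y_k\rangle+\sum_{t=1}^{k-1}\langle\Delta d_t,\Delta y_{t+1}\rangle.
\end{align*}
The first term is at most $4G$. For the others, $\|\Delta d_t\|^2=\beta_t^2-\beta_{t-1}^2$ gives
\begin{align*}
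\langle\Delta d_t,\Delta y_{t+1}\rangle\le\frac{2\|\Delta d_t\|^2}{\beta_t}+\frac{\beta_t}8\|\Delta z_{t+1}\|^2\le4\Delta\beta_t+\frac{\beta_t}8\|\Delta z_{t+1}\|^2.
\end{align*}
Since $\beta_t$ is nondecreasing and $\|z_t-z\|^2\le8$, the differences of squared distances contribute at most $4\beta_{k-1}$. Using $\beta_t/4\ge G/2$, we obtain
\begin{align}
\sum_{t=1}^k\big[\Xi_i(x_t,y)-\Xi_i(x,y_t)+\langle\mu_{t-1},z_t-z\rangle\big]\le4G+U-\frac G2\sum_{t=1}^k\|\Delta z_t\|^2, \label{agent}
\end{align}
where $U=8\beta_{k-1}-\frac18\sum_{t=1}^k\beta_{t-1}\|\Delta z_t\|^2$.

We claim that $U\le81B$. Whenever $\beta_{t-1}\ge8B$, Lemma~\ref{l2} gives
\begin{align*}
8\Delta\beta_t\le\frac{4\|\Delta d_t\|^2}{\beta_{t-1}}\le\frac{8B^2(\|\Delta z_t\|^2+1/k)}{\beta_{t-1}}\le\frac{\beta_{t-1}}8\|\Delta z_t\|^2+\frac Bk.
\end{align*}
Also $\beta_0=2G$ and $\Delta\beta_t\le2G$, so the first value of $\beta_t$ that reaches $8B$, if there is one, is at most $10B$. Summing the later increments proves the claim.

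{\em Step 2: The multipliers.} For vectors stacked over the agents, use the inner product $\frac1N\sum_i\langle\cdot,\cdot\rangle$ and its norm. Let $\xi_t$ and $\eta_t$ be the deviations of $(z_{i,t})_i$ and $(\zeta_{i,t})_i$ from their network averages, and put $\Sigma_t=\sum_{l=1}^t\xi_l$.

Double stochasticity gives $\sum_i\mu_{i,t}=0$. By induction, $\mu_{i,t}/G+\zeta_{i,t}=z_{i,t}+\sum_{l=1}^tz_{i,l}$. Therefore
\begin{align*}
\mu_t=G(\Sigma_t+\xi_t-\eta_t).
\end{align*}
By (\ref{mix}), $7\|\eta_t\|\le\|\eta_{t-1}\|+2\|\xi_t\|+\|\xi_{t-1}\|$. Since $\eta_0=\xi_0=0$, Minkowski's inequality gives $\sum_{t\le k}\|\eta_t\|^2\le\frac14\sum_{t\le k}\|\xi_t\|^2$. Hence $\sum_{t=1}^k\langle\eta_{t-1},\xi_t\rangle\le\frac12\sum_{t=1}^k\|\xi_t\|^2$. Expanding squares shows that
\begin{align*}
2\sum_{t=1}^k\langle\Sigma_{t-1}+\xi_{t-1},\xi_t\rangle=\|\Sigma_k\|^2-\|\xi_k\|^2+\sum_{t=1}^k\big(\|\xi_t\|^2-\|\Delta\xi_t\|^2\big).
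\end{align*}
With $\|\xi_k\|^2\le2$ and $\|\Delta\xi_t\|\le\|\Delta z_t\|$, it follows that
\begin{align}
\sum_{t=1}^k\langle\mu_{t-1},\xi_t\rangle\ge\frac G2\|\Sigma_k\|^2-G-\frac G2\sum_{t=1}^k\|\Delta z_t\|^2. \label{mult}
\end{align}

{\em Step 3: Averaging.} Average (\ref{agent}) over $i$. The multipliers sum to zero, so their terms become the left side of (\ref{mult}). Jensen's inequality then gives
\begin{align*}
\frac kN\sum_{i=1}^N\big[\Xi_i(\tilde x_{i,k},y)-\Xi_i(x,\tilde y_{i,k})\big]\le81B+5G-\frac G2\|\Sigma_k\|^2.
\end{align*}
The vectors $\tilde z_{i,k}-\bar z_k$ stack to $\Sigma_k/k$. Replacing each $\tilde z_{i,k}$ by $\bar z_k$ thus changes the left side by at most $\sqrt2G\|\Sigma_k\|\le2G+G\|\Sigma_k\|^2/4$. Maximizing over $z$ gives
\begin{align*}
k\,\Gap(\bar z_k)+\frac G4\|\Sigma_k\|^2\le81B+7G\le1000\,G\Gamma_k.
\end{align*}
Both terms on the left are nonnegative, which proves both assertions.

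\subsection{Proof of Theorem \ref{t2}}

It suffices to treat value estimates. Indeed, a feasible output pair can be evaluated in one further round, so (\ref{gap}) transfers the bound for $k+1$ rounds to the duality gap, with $c$ halved.

Put $K=2^{16}k$, $n=K(\nu+1)$ and $m=K(K\nu+1)$.

{\em Step 1: Chains.} Let $q\ge1$. Suppose that finite sets $S_1\subset\cdots\subset S_K\subset\B^m(2q)$ are disclosed one at a time, each adding at most $\nu$ points. A {\em chain of radius $q$} consists of fixed weights $\lambda_2,\ldots,\lambda_K>0$ with $\sum_j\lambda_j^2\le2K$, and a rule that selects a continuous concave function $\psi_t:\B^m(2q)\to\R$ as soon as $S_t$ is disclosed. The following must hold for every such sequence of sets.
\begin{enumerate}
\item[(P1)] $\psi_j(w)\ge\psi_t(w)$ for all $j\ge t$ and $w\in S_t$.
\item[(P2)] $\sum_{j=2}^K\lambda_j^{-2}\big(\psi_j(w)-\psi_{j-1}(w)\big)^2\le C_2^2$ for all $w\in\B^m(2q)$, where $C_2\ge1$.
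\item[(P3)] $V_k-V_K\ge q/(100\sqrt k)$, where $V_J=\max_{\|w\|\le q}\min_{j\le J}\psi_j(w)$.
\end{enumerate}
Given a chain and orthonormal vectors $u_2,\ldots,u_K\in\R^n$, define
\begin{align*}
\chi_1=0,\qquad\chi_j=\frac1{\sqrt{2K}}\sum_{l=2}^j\lambda_lu_l,\qquad X_J=\mathrm{conv}\{\chi_1,\ldots,\chi_J\}\subset\B^n(1).
\end{align*}
The vertices are affinely independent. For a convex combination $x=\sum_j\pi_j\chi_j$ and $y\in\B^m(2)$, set
\begin{align}
\Xi(x,y)=\frac G{C_2\sqrt{2K}}\sum_j\pi_j\,\psi_j(qy). \label{inst}
\end{align}
This function is concave in $y$. It is affine in $x$, with gradient
\begin{align*}
\frac G{C_2}\sum_{j=2}^K\lambda_j^{-1}\big(\psi_j(qy)-\psi_{j-1}(qy)\big)u_j,
\end{align*}
so it is $G$-Lipschitz in $x$ by (P2). Call {\em problem $J$} the instance with $X=X_J$ and every $\Xi_i$ given by (\ref{inst}). By the minimax theorem, its value is $GV_J/(C_2\sqrt{2K})$.

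{\em Step 2: A resisting oracle.} In round $t\le k$, let $S_t$ consist of the points $qy$ from all primal queries up to and including this round. Select $\psi_t$ by the rule of the chain. If $t\ge2$, choose $u_t$ orthogonal to the earlier $u_j$ and to every $\hat x$ queried so far. Problem $t$ is now determined, and the round is answered according to it. After round $k$, complete the construction in the same way with $S_t=S_k$.

These answers are also correct for every problem $J\ge t$. To see this, take $x\in X_J$ and move the weights of $\chi_{t+1},\ldots,\chi_J$ to $\chi_t$. The resulting point $x'\in X_t$ is $x$ with its components along $u_{t+1},\ldots,u_J$ deleted. Every $\hat x$ of round $t$ is orthogonal to those vectors, so $\|x'-\hat x\|\le\|x-\hat x\|$. For every $y$ of round $t$, (P1) gives $\Xi(x',y)\le\Xi(x,y)$. Thus the proximal points and projections, being unique, lie in $X_t$. At a point of $X_t$, the function $\Xi(x,\cdot)$ is the same in problems $t$ and $J$.

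The algorithm therefore gives the same output on problems $k$ and $K$. By (P3), on one of them its error is at least
\begin{align}
\frac12\cdot\frac G{C_2\sqrt{2K}}\cdot\frac q{100\sqrt k}=c'\,\frac{Gq}k, \label{err}
\end{align}
with $c'>0$ absolute. It remains to build chains for which (\ref{inst}) has the required dual smoothness.

{\em Step 3: A concave polynomial.} Let $q$ be a positive integer, and let $T_{8q}$ be the Chebyshev polynomial of degree $8q$. Put
\begin{align*}
T(r)=T_{8q}\Big(\frac r{4q}\Big),\qquad h(r)=\frac{1-T(r)/T(\mathrm i)}{1+r^2},
\end{align*}
where $\mathrm i=\sqrt{-1}$. Here $T(\mathrm i)=\cosh\big(8q\,\mathrm{arsinh}(1/(4q))\big)>2$. The numerator of $h$ is even and vanishes at $\pm\mathrm i$, so $h$ is an even real polynomial of degree $8q-2$.

For $|r|\le3q$ one has $T(r)=\cos\big(8q\arcsin(r/(4q))\big)$. The first two derivatives of this phase are bounded by $4$, so $|T|\le1$ and $|T'|,|T''|\le C$. Writing $\theta=h^2$, we obtain, for $0<r\le3q$,
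\begin{align}
\frac{1}{2(1+r^2)}\le h(r)\le\frac{3}{2(1+r^2)},\qquad
|\theta'(r)|+|\theta''(r)|+\frac{|\theta'(r)|}r\le\frac C{(1+r^2)^2}. \label{hb}
\end{align}
For $r\le1$, the bound on $\theta'(r)/r$ uses $\theta'(0)=0$.

Let $\Omega$ be the even polynomial with $\Omega''=h$ and $\Omega(0)=0$. On $[0,3q]$,
\begin{align}
0\le\Omega(r)\le\frac34r^2,\qquad\frac r{2(1+r^2)}\le\Omega'(r)\le3. \label{Ob}
\end{align}
Let $v\in\B^m(3q)$ and $r=\|v\|$. The Hessian of $\Omega(\|v\|)$ has eigenvalues $\Omega''(r)$ and $\Omega'(r)/r$, both at least $1/(2(1+r^2))$. For a unit vector $e$, (\ref{hb}) bounds the norm of the Hessian of $\langle e,v\rangle\theta(\|v\|)$ by $C(2+r)/(1+r^2)^2$. Hence there is an absolute constant $C_0\ge1$ such that
\begin{align*}
F_e(v)=\langle e,v\rangle\,\theta(\|v\|)-C_0\,\Omega(\|v\|)
\end{align*}
is concave on $\B^m(3q)$. Since $\theta$ and $\Omega$ are even, $F_e$ is a polynomial, and its degree is less than $16q$.

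By (\ref{hb}) and (\ref{Ob}), $\|\nabla F_e\|\le C$ on $\B^m(3q)$. Apply Lemma~\ref{l1} to the derivative of $F_e$ along any segment of half-length $q$ centered in $\B^m(2q)$. This gives an absolute constant $C_1\ge16$ with
\begin{align}
\|D^lF_e\|\le C\,16^{l-1}\le C_1^{\,l}\quad\text{on }\B^m(2q),\text{ for all }l\ge1. \label{Fb}
\end{align}

{\em Step 4: The polynomial chain.} Assume that $24C_0q^3\le\sqrt k$. Divide $[K]$ into consecutive blocks $I_1,I_2,\ldots$ of length $\ell=q^2$, the last one possibly shorter. Put $\lambda_j=q$ if $j\ge2$ starts a block, and $\lambda_j=1$ otherwise. Then $\sum_j\lambda_j^2\le2K$.

When $t$ starts block $b$, choose a subspace $E_b\subset\R^m$ of dimension $(\nu+1)\ell$ orthogonal to $S_t$ and to $E_1,\ldots,E_{b-1}$. For each $t\in I_b$, choose a unit vector $e_t\in E_b$ orthogonal to $S_t$ and to the earlier $e_j$. The dimensions allow both choices. Write $w_j=\langle e_j,w\rangle$, let $w^{(b)}$ be the component of $w$ in $E_b$, and put $\sigma_b=\sum_{j\in I_b}e_j$. Let $\Pi_b$ be the orthogonal projector onto
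\begin{align*}
(E_1\oplus\cdots\oplus E_b)\cap\{\sigma_1,\ldots,\sigma_{b-1}\}^\perp.
\end{align*}
For $j\in I_b$, define
\begin{align*}
\psi_j(w)=F_{e_j}(\Pi_bw)=w_j\,\theta(r_b)-C_0\,\Omega(r_b),\qquad r_b=\|\Pi_bw\|.
\end{align*}
This function is determined once $S_j$ is disclosed. It is a polynomial of degree less than $16q$, is concave on $\B^m(2q)$, and inherits the bounds (\ref{Fb}). If $\rho_b$ denotes the squared distance from $w^{(b)}$ to the line $\R\sigma_b$, then
\begin{align}
r_b^2=\rho_1+\cdots+\rho_{b-1}+\|w^{(b)}\|^2\ \ge\ \rho_1+\cdots+\rho_b. \label{rb}
\end{align}

To verify (P1), let $w\in S_t$ with $t\in I_b$. Then $w_j=0$ for $j\ge t$, and $w^{(b')}=0$ for $b'>b$. By (\ref{rb}), $r_{b'}^2=\rho_1+\cdots+\rho_b\le r_b^2$ for $b'>b$. Since $\Omega$ is nondecreasing on $[0,3q]$, it follows that $\psi_j(w)\ge-C_0\Omega(r_b)=\psi_t(w)$ for $j\ge t$.

To verify (P2), first let $j-1,j\in I_b$. Then $\psi_j-\psi_{j-1}=(w_j-w_{j-1})\theta(r_b)$. The differences $w_j-w_{j-1}$ do not change when a multiple of $\sigma_b$ is subtracted from $w$, so their squares sum to at most $4\rho_b$ over the block. By (\ref{hb}) and (\ref{rb}), all such terms contribute at most
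\begin{align*}
C\sum_b\frac{\rho_b}{(1+\rho_1+\cdots+\rho_b)^4}\le C\int_0^\infty\frac{dt}{(1+t)^4}.
\end{align*}
Next let $j$ start block $b\ge2$. Then
\begin{align*}
|r_b-r_{b-1}|\le\|\Pi_bw-\Pi_{b-1}w\|\le\|w^{(b-1)}\|+\|w^{(b)}\|.
\end{align*}
Since $\theta\le9/4$ and $0\le\Omega'\le3$, we have $|\psi_j-\psi_{j-1}|\le C(\|w^{(b-1)}\|+\|w^{(b)}\|)$. These terms have weight $\lambda_j=q$, so they contribute at most $C\|w\|^2/q^2\le4C$.

To verify (P3), note that every $w$ with $\|w\|\le q$ has some coordinate $w_j\le q/\sqrt K$. Hence $V_K\le9q/(1024\sqrt k)$. On the other hand, put $\gamma=q/\sqrt{2k}$, and let $w$ be the sum of $\gamma\sigma_b$ over the blocks that meet $[k]$. These blocks contain at most $k+\ell\le2k$ indices, so $\|w\|\le q$. The assumption on $q$ gives $\gamma\ell\le1/(24C_0)$. For each of these blocks, $r_b^2=\gamma^2\ell\le1$, and so
\begin{align*}
\psi_j(w)\ge\frac\gamma{16}-\frac34C_0\gamma^2\ell\ge\frac\gamma{32}\qquad(j\le k).
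\end{align*}
Thus $V_k\ge q/(32\sqrt{2k})$, and (P3) follows.

{\em Step 5: Three further chains.} These handle bounded degree and the cases $s=1,2$. Fix an orthogonal decomposition $\R^m=E_1\oplus\cdots\oplus E_K$ with $\dim E_j=K\nu+1$, and let $w^{(j)}$ now be the component of $w$ in $E_j$. When $S_t$ is disclosed, choose a unit vector $e_t\in E_t$ orthogonal to it. Write $w_j=\langle e_j,w\rangle$, and take all $\lambda_j=1$. Then $w_j=0$ for $w\in S_t$ and $j\ge t$.

In each chain below, $\psi_j(w)\le w_j$ everywhere. Also, $\psi_j=q/\sqrt k$ for all $j\le k$ at the point $w=(q/\sqrt k)\sum_{j\le k}e_j$. Hence $V_k\ge q/\sqrt k$ and $V_K\le q/\sqrt K$, which gives (P3).

{\em (a) The affine chain.} Take $q=1$ and $\psi_j(w)=w_j$. Then (P1) is immediate, and the sum in (P2) is at most $16$.

{\em (b) The Lipschitz chain.} Take $q=\sqrt k$ and
\begin{align*}
\psi_j(w)=\min\{w_1,\ldots,w_j,\ 2-\omega(w)\},\qquad\omega(w)=\max_{l\le K}\|w^{(l)}\|.
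\end{align*}
These functions are concave and $1$-Lipschitz, and (P1) holds with equality. They are nonincreasing in $j$ and lie between $-\omega(w)$ and $2-\omega(w)$. So the sum in (P2) is at most $4$.

{\em (c) The chain with Lipschitz gradients.} Take $1\le q\le k^{1/4}$ and $\gamma=q/\sqrt k\le1$. Let $\delta_j(w)$ be the distance from $w$ to the convex set
\begin{align*}
Z_j=\{v:\ \|v^{(l)}\|\le\gamma\text{ for all }l\in[K],\ \ v_1\ge\cdots\ge v_j\ge0\}.
\end{align*}
Let $\phi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Define
\begin{align*}
\psi_j(w)=w_j-\phi\big(w_j+2\phi(\delta_j(w))-1\big).
\end{align*}
The function $\phi(\delta_j)$ is the Moreau envelope of $\delta_j$. It is therefore convex, with a $1$-Lipschitz gradient of norm at most $1$. Hence $\psi_j$ is concave and $4$-Lipschitz, and its gradient is $11$-Lipschitz.

For $w\in S_t$, the projection of $w$ onto $Z_t$ acts radially on each $w^{(j)}$ with $j>t$. It thus has $v_j=0$ for $j>t$, and so lies in $Z_K$. Consequently $\delta_j=\delta_t$ for $j\ge t$, and (P1) holds with equality.

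If $v\in Z_{j-1}$, then $v-v_je_j\in Z_j$. Hence $0\le\Delta\delta_j\le\gamma$, and
\begin{align*}
\sum_{j\ge2}(\Delta\delta_j)^2\le\gamma\,\delta_K\le2\gamma q\le2.
\end{align*}
For any $J$ with $\delta_J\le4$, comparison with the nearest point of $Z_J$ gives $\sum_{j=2}^J(\Delta w_j)^2\le(\gamma+2\delta_J)^2\le81$. For such indices we use $|\Delta\psi_j|\le|\Delta w_j|+2\Delta\delta_j$.

For the remaining indices, $\delta_j>4$ and $\delta_{j-1}>3$. Whenever $\delta_j\ge3$, the inequality $w_j\ge-\delta_j$ puts both occurrences of $\phi$ in their linear range, so $\psi_j=5/2-2\delta_j$. Thus $|\Delta\psi_j|=2\Delta\delta_j$ for these indices. The sum in (P2) is at most $(9+2\sqrt2)^2$.

{\em Step 6: Choosing the chain.} Take $C_2$ large enough for all four chains. Put
\begin{align*}
\Gamma'=\min\{\Gamma_k,k^{1/(2s)}\},\qquad C_3=\max\{C_1,24C_0\}.
\end{align*}

If $s=1$, use chain (b). Then (\ref{inst}) is $G$-Lipschitz in $y$, nothing more is required, and (\ref{err}) gives (\ref{lower}).

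If $\Gamma'<C_3$, use chain (a). Then (\ref{inst}) is affine and $G$-Lipschitz in $y$, so Assumption~\ref{a2} holds, and (\ref{err}) again gives (\ref{lower}).

In the remaining cases put $q=\lfloor\Gamma'/C_3\rfloor\ge\Gamma'/(2C_3)$. Use chain (c) if $s=2$, and the polynomial chain if $s=3$. The respective restrictions $q\le k^{1/4}$ and $24C_0q^3\le\sqrt k$ hold.

Consider any $l\ge1$ with $M_l<\infty$. If $l<\Gamma_k$, then (\ref{Gamma}) forces $M_l\ge G\Gamma_k^l/\sqrt k$. In both chains $D^{l-1}\psi_j$ is $C_1^{\,l}$-Lipschitz, since $l\le2$ when $s=2$. Hence $D_y^{l-1}\Xi(x,\cdot)$ is Lipschitz with constant at most
\begin{align*}
\frac G{\sqrt k}(C_1q)^l\le\frac G{\sqrt k}\Gamma_k^l\le M_l.
\end{align*}
If $l\ge\Gamma_k$, then $l\ge16q$, so $s=3$ and the degree of $\Xi(x,\cdot)$ is less than $l$. Its $l$-th derivative therefore vanishes.

Thus problems $k$ and $K$ both satisfy Assumption~\ref{a2}, and (\ref{err}) gives (\ref{lower}). This completes the proof.

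\begin{thebibliography}{99}

\bibitem{LFX} X. Li, G. Feng, and L. Xie, ``Distributed proximal algorithms for multi-agent optimization with coupled inequality constraints,'' arXiv:1907.03245, 2019.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Subgradient methods for saddle-point problems,'' {\em J. Optim. Theory Appl.}, vol. 142, 2009.

\bibitem{MC} D. Mateos-N\'u\~nez and J. Cort\'es, ``Distributed saddle-point subgradient algorithms with Laplacian averaging,'' {\em IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' {\em J. Math. Imaging Vis.}, vol. 40, 2011.

\bibitem{HA} E. Yazdandoost Hamedani and N. S. Aybat, ``A primal-dual algorithm with line search for general convex-concave saddle point problems,'' {\em SIAM J. Optim.}, vol. 31, 2021.

\bibitem{BCS} R. I. Bo\c{t}, E. R. Csetnek, and M. Sedlmayer, ``An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function,'' arXiv:2104.06206, 2021.

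\bibitem{KBGF} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.

\bibitem{KA} Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422, 2026.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' arXiv:1808.02901, 2018.

\bibitem{ZHZ} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the saddle point problems,'' arXiv:1912.07481, 2019.

\bibitem{LRS} R. Luo, A. Rodomanov, and S. U. Stich, ``Efficient gradient methods for distributed saddle problems,'' arXiv:2605.18604, 2026.

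\bibitem{Li26} Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Near-optimal higher-order oracle complexity for convex--concave minimax optimization,'' arXiv:2609.28246, 2026.

\bibitem{NG} N. T. Nguyen and A. Gasnikov, ``Sliding methods for H\"older-smooth convex--concave minimax optimization with bilinear coupling,'' arXiv:2608.03846, 2026.

\bibitem{Ban} S. Banach, ``\"Uber homogene Polynome in $(L^2)$,'' {\em Studia Math.}, vol. 7, 1938.

\bibitem{Nat} I. P. Natanson, {\em Constructive Function Theory}, vol. I. Ungar, 1964.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' {\em IEEE Trans. Autom. Control}, vol. 54, 2009.

\bibitem{JNT} A. Juditsky, A. Nemirovski, and C. Tauvel, ``Solving variational inequalities with stochastic mirror-prox algorithm,'' {\em Stochastic Systems}, vol. 1, 2011.

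\bibitem{RS} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' in {\em Advances in Neural Information Processing Systems}, 2013.

\bibitem{BL} F. Bach and K. Y. Levy, ``A universal algorithm for variational inequalities adaptive to smoothness and noise,'' in {\em Conference on Learning Theory}, 2019.

\bibitem{ZM} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' {\em Automatica}, vol. 46, 2010.

\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}

\end{document}
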